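# THE BOUNDARY BETWEEN THIN AND HEAVY POWER TAILS FOR THE EMPIRICAL QUADRATIC WASSERSTEIN DISTANCE

Claude

*Autonomous unpublished manuscript*

When the distribution in a stochastic program is replaced by an empirical one, the Wasserstein distance between the two controls the error for whole classes of problems at once. On the line, the influence of the tails on the limit law of this distance is classical. In higher dimensions the general central limit theorem has a degenerate limit, and it does not tell us which tails should count as heavy.

We answer this question for the squared quadratic Wasserstein distance $T_N$ and independent samples in $\mathbb R^s$, $s\ge2$. The density is assumed to be comparable with $(1+|z|)^{-\alpha-s}$, $\alpha>2$, to obey the matching gradient bound, and to be asymptotically homogeneous. The boundary is the curve $1/\alpha+1/s=1/4$. If $1/\alpha+1/s>1/4$, and so for every $\alpha>2$ when $s\le4$, then $N^{1-2/\alpha}(T_N-\mathbb ET_N)$ converges to a non-normal law determined by the tail alone. If $1/\alpha+1/s<1/4$, no centering makes this sequence tight. For $1/\alpha+1/s\le1/4$ the fluctuations have order $N^{-1/2-2/s+o(1)}$.

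*Keywords:* stochastic programming, empirical estimates, Wasserstein metric, heavy tails, limit distribution, Kantorovich potentials

*Classification:* 90C15, 60F05, 49Q22

## 1. INTRODUCTION

Consider a random vector $\xi$ in $\mathbb R^s$ with a finite second moment. We write $F$ both for its distribution function and for its law. Given a decision set $X$ and an integrand $g_0$, the basic one-stage problem is

$$\text{to find}\quad \varphi(F,X):=\inf\{\mathbb E_Fg_0(x,\xi)\mid x\in X\}.\tag{1}$$

A typical problem that depends on $F$ nonlinearly is, for $c\ge0$,

$$\text{to find}\quad \bar\varphi(F,X):=\inf\{\mathbb E_Fg_0(x,\xi)+c\,(\operatorname{Var}_Fg_0(x,\xi))^{1/2}\mid x\in X\}.\tag{2}$$

Let $|\cdot|$ be the Euclidean norm. For measures $\mu,\nu$ of equal finite mass, let $\mathcal C(\mu,\nu)$ be the minimum of $\int|x-y|^2d\pi$ over their couplings $\pi$, and put $W_2=\mathcal C^{1/2}$. If every $g_0(x,\cdot)$ is $L_0$-Lipschitz and the optimal values are finite, Minkowski's inequality gives

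$$|\varphi(F,X)-\varphi(G,X)|\le L_0W_2(F,G),\qquad|\bar\varphi(F,X)-\bar\varphi(G,X)|\le(1+c)L_0W_2(F,G).\tag{3}$$

In practice $G$ is the empirical distribution $F^N$ of a sample. All the errors in (3) are then controlled by

$$T_N:=W_2^2(F^N,F).$$

The same variable decides whether a Wasserstein ambiguity ball around the data contains $F$.

Our aim is to find out when the fluctuations of $T_N$ are governed by the tails. We do so for independent samples from regular power-law densities with tail index $\alpha>2$ (Assumptions A.1–A.3 below). The extreme observations have size $N^{1/\alpha}$ and perturb $T_N$ by $N^{2/\alpha-1}$. We prove that they determine the limit law when $1/\alpha+1/s>1/4$, and that the fluctuations are of larger order when $1/\alpha+1/s<1/4$.

The difficulty lies in the range $\alpha\ge4$. There one must show that the bulk of the sample fluctuates far less than the usual $N^{-1/2}$, even though it may contribute nearly all of $\mathbb ET_N$.

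Section 2 reviews earlier work. Section 3 contains the auxiliary assertions, of which Proposition 3.9 is the central one. The main results are in Section 4, an example is in Section 5, and Section 6 lists what is not settled here.

## 2. BRIEF HISTORICAL SURVEY

Kaňková and Houda [17] compared empirical estimates under thin and heavy tails by means of the Wasserstein metric of order one, and simulated its limit distribution for normal, Pareto and stable samples. The one-dimensional picture is as follows.

**Theorem 2.1.** (del Barrio, Giné and Matrán [2]) Let $s=1$, let the sample be independent, and put $I_N=\int|F^N-F|\,dz$.

1. If $\int\sqrt{F(1-F)}\,dz<\infty$, then $\sqrt NI_N$ converges in distribution.
2. For $1<\alpha<2$, the sequence $N^{1-1/\alpha}I_N$ is tight if and only if $\sup_{t>0}t^\alpha\mathbb P\{|\xi|>t\}<\infty$.

The quadratic distance on the line is treated in [3]. For $s\ge2$, the paper [17] passes to the one-dimensional marginals. This is legitimate for two laws with a common copula, but not in general: for symmetric $\vartheta$, the vectors $(\vartheta,\vartheta)$ and $(\vartheta,-\vartheta)$ have the same marginals. The $s$-dimensional distance must therefore be studied directly. Bounds on its size under moment conditions are given in [11, 14]. The general result on its fluctuations is the next one.

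**Theorem 2.2.** (del Barrio, González-Sanz and Loubes [4], extending [6]; see [5, Theorem 3.1]) Let $F,G$ have finite fourth moments, and let $F$ have a density and a connected support with negligible boundary. For independent samples, $\sqrt N\,[W_2^2(F^N,G)-\mathbb EW_2^2(F^N,G)]$ is asymptotically normal. The limiting variance is the $F$-variance of a Kantorovich potential.

For $G=F$ this variance is zero. Nondegenerate limits were found recently for the uniform law on the flat torus, by Feng and Mordant [13] for $s=2,3,4$ and by Feng [12] for $s\ge5$. In the latter case the variance has order $N^{-1-4/s}$ and the limit is normal. These are the results closest to ours, but they involve no tails, and we do not use them. For regularly varying laws, Reber, Sabourin, Segers and de Valk [19] study couplings of tail measures in which the origin acts as a reservoir. Such couplings also enter the description of our limit.

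Several ideas below are borrowed. The Efron–Stein inequality is combined with potentials as in [6], and the dyadic decomposition is of the kind used in [14]. Linearizing transport to a Poisson equation comes from [1, 9, 16]. We also use Minty's parametrization [18], Moser's power test functions (see [15]), the lattice property of dual solutions [20], and Chatterjee's method for lower bounds on fluctuations [10].

## 3. SOME DEFINITIONS AND AUXILIARY ASSERTIONS

From now on $s\ge2$. We use the following assumptions.

**A.1** $F$ has a $C^1$ density $f$, and there are $\alpha>2$ and $c_0$ such that, for all $z$,
$$c_0^{-1}\le(1+|z|)^{\alpha+s}f(z)\le c_0,\qquad(1+|z|)\,|\nabla f(z)|\le c_0f(z).$$

**A.2** $F^N$ is the empirical distribution of independent vectors $\xi^1,\dots,\xi^N$ with law $F$.

**A.3** The limit $f_\infty(z)=\lim_{t\to\infty}t^{\alpha+s}f(tz)$ exists for every $z\ne0$.

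Only A.1 and A.2 are needed in this section. We rescale so that the extreme observations have size one:

$$\varepsilon=N^{-1/\alpha},\qquad P_i=\varepsilon\xi^i,\qquad\mu=\sum_{i=1}^N\delta_{P_i},\qquad\nu=\mathbb E\mu,\qquad r(y)=\varepsilon+|y|.$$

Then $C_N:=\mathcal C(\mu,\nu)=N^{1-2/\alpha}T_N$. We take $N$ so large that $s\varepsilon\le1/2$.

The symbols $\lesssim$ and $\asymp$ hide constants that may depend on $F$ and on the fixed parameters $L,\gamma,\tau,b,q$ introduced below, but not on $N$ or on the sample. The density $\rho(y)=\varepsilon^{-\alpha-s}f(y/\varepsilon)$ of $\nu$ satisfies

$$\rho\asymp r^{-\alpha-s},\qquad|\nabla\rho|\lesssim\rho/r.\tag{4}$$

We write $B(y,t)$ for a closed ball, $B_t=B(0,t)$, $U=[-1,1)^s$, and $\langle\psi\rangle_A$ for the Lebesgue average of $\psi$ over $A$. A function is called *normalized* if zero is one of its medians for the Lebesgue measure on $B_{s\varepsilon}$. For Kantorovich duality and Brenier's theorem we refer to [21].

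### 3.1. Stability

**Lemma 3.1.** Let $\mu',\nu'$ have finite second moments and total masses $n-1$ and $n$. For $a,a'\in\mathbb R^s$,
$$\big|\mathcal C(\mu'+\delta_a,\nu')-\mathcal C(\mu'+\delta_{a'},\nu')-|a|^2+|a'|^2\big|\le2|a-a'|\Big(1+\int_{|y|>1}|y|\,d\nu'\Big).$$

P r o o f. An optimal plan couples $\delta_{a'}$ with a probability measure $\pi'\le\nu'$. Coupling $\delta_a$ with $\pi'$ instead changes the cost by $|a|^2-|a'|^2-2(a-a')\cdot\int y\,d\pi'$. This gives one inequality. The other follows by exchanging $a$ and $a'$. □

The next lemma shows that the price of moving one point hardly depends on how mass is arranged near the origin, however large that mass is.

**Lemma 3.2.** Let $0<\sigma\le1\le R$. For $j=1,2$ let $\mu_j,\nu_j$ be measures on $B_R$ with masses $n-1$ and $n$, such that $\nu_j(B_\sigma)>\mu_j(B_R\setminus B_\sigma)+1$. Suppose that $\mu_1=\mu_2$ and $\nu_1=\nu_2$ outside $B_\sigma$. Then, for $a\in B_R$, the two numbers
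$$\mathcal C(\mu_j+\delta_a,\nu_j)-\mathcal C(\mu_j+\delta_0,\nu_j),\qquad j=1,2,$$
differ by at most $32R\sigma$.

P r o o f. The dual of a transport problem $(\mu',\nu')$ maximizes $\int u\,d\mu'-\int v\,d\nu'$ subject to $u(x)-v(y)\le|x-y|^2$. Take optimal pairs $(u_1,v_1)$ for $(\mu_1+\delta_a,\nu_1)$ and $(u_2,v_2)$ for $(\mu_2+\delta_0,\nu_2)$. They can be chosen $4R$-Lipschitz on $B_R$, with $u_j(0)=0$.

By the mass condition, both optimal plans charge $B_\sigma\times B_\sigma$, so each constraint is active somewhere in that set. Hence $|u_j|,|v_j|\le16R\sigma$ on $B_\sigma$. With $k=32R\sigma$, consider the pairs
$$\big(u_1\wedge(u_2+k),\ v_1\wedge(v_2+k)\big),\qquad\big(u_2\vee(u_1-k),\ v_2\vee(v_1-k)\big).$$
They are feasible, have the same sum as the original pairs, and coincide with the respective original pairs on $B_\sigma$. Use the first for $(\mu_1+\delta_0,\nu_1)$ and the second for $(\mu_2+\delta_a,\nu_2)$. The total of the integrals against the $\mu_j$ and $\nu_j$ is unchanged. The two atoms contribute at least $u_1(a)-k=u_1(a)+u_2(0)-k$. Thus
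$$\mathcal C(\mu_1+\delta_0,\nu_1)+\mathcal C(\mu_2+\delta_a,\nu_2)\ge\mathcal C(\mu_1+\delta_a,\nu_1)+\mathcal C(\mu_2+\delta_0,\nu_2)-k.$$
Exchanging the indices completes the proof. □

**Lemma 3.3.** Let $\Psi$ be convex and $L$-Lipschitz on $\mathbb R^s$, with conjugate $\Psi^*$. Put
$$v=\Psi-\tfrac12|\cdot|^2,\qquad u=\tfrac12|\cdot|^2-\Psi^*,\qquad g(z)=\min_y\{v(y)+|z-y|^2\}.$$
Then $g$ has a 2-Lipschitz gradient, and $|\nabla g(z)|\le2L+2|z|$. Every $z$ is the midpoint of exactly one pair $y,x$ with $x\in\partial\Psi(y)$. Writing $x-y=de$ with $d\ge0$ and $|e|=1$, we have:

1. $\nabla g(z)=x-y$ and $g(z)=v(y)+d^2/4=u(x)-d^2/4$;
2. $e\cdot\nabla g(y+te)\ge2\min(t,d-t)$ for $0\le t\le d$, and hence $g(x)-g(y)\ge d^2/2$;
3. $|\nabla g(y)|\le2d$ and $|g(y)-v(y)|+|g(y)-u(x)|\le3d^2$.

P r o o f. We have $g(z)=|z|^2-(\Psi+\frac12|\cdot|^2)^*(2z)$, so $g$ is differentiable. The unique minimizer $y$ is characterized by $x:=2z-y\in\partial\Psi(y)$, and $\nabla g(z)=2(z-y)=2(x-z)$. Together with $|x|\le L$ and $\Psi(y)+\Psi^*(x)=x\cdot y$, this gives the growth bound and assertion 1.

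For two such pairs, monotonicity of $\partial\Psi$ yields $|(x-x')-(y-y')|\le|(x-x')+(y-y')|$, which is the Lipschitz property. Assertions 2 and 3 follow by comparing $\nabla g$ on the segment $[y,x]$ with $\nabla g(z)=de$ and integrating. □

### 3.2. Weighted inequalities

We first prove a standard inequality of Hardy type with a constant independent of $N$.

**Lemma 3.4.** Every normalized $\psi\in H^1(U)$ satisfies $\int_U\psi^2r^{-2}d\nu\lesssim\int_U|\nabla\psi|^2d\nu$.

P r o o f. Let $\beta=\alpha+s+2$. The function $-\operatorname{div}(yr^{-\beta})=(\beta|y|/r-s)r^{-\beta}$ is at least $r^{-\beta}$ outside $B_{s\varepsilon}$ and at least $-sr^{-\beta}$ inside. Since $\int_U\operatorname{div}(\psi^2yr^{-\beta})\,dy\ge0$,
$$\int_U\psi^2r^{-\beta}dy\le2\int_U|\psi||\nabla\psi|r^{1-\beta}dy+(s+1)\int_{B_{s\varepsilon}}\psi^2r^{-\beta}dy.$$
Apply Young's inequality to the first term on the right and the Poincaré inequality to the second, and use (4). □

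**Lemma 3.5.** Let $0<\tau<1/4$. Let $h$ be bounded with $\int_Uh\,d\nu=0$, and put $Y^2=\int_Uh^2r^{2\tau}d\nu$. Let $\zeta\in H^1(U)$ be a normalized solution of the Neumann problem

$$\int_U\nabla\zeta\cdot\nabla\psi\,d\nu=\int_Uh\psi\,d\nu\qquad\text{for all }\psi\in H^1(U).\tag{5}$$

Then $\int_U(|\nabla\zeta|^2+\zeta^2r^{-2})\,d\nu\lesssim Y^2$. Moreover, whenever $t=r(y)\le1/2$,

$$\sum_{j=0}^2t^{j-2}\big\langle|\nabla^j\zeta|^2\big\rangle_{B(y,t/4)}^{1/2}\lesssim t^{\alpha/2-2\tau}Y.\tag{6}$$

P r o o f. The first bound follows from the choice $\psi=\zeta$ and Lemma 3.4.

Define $p\in(1,2)$ by $(\alpha+2)/p=2+\alpha/2-2\tau$. Test (5) with $\operatorname{sgn}\zeta\,[(|\zeta|+k)^{p-1}-k^{p-1}]$, and apply Lemma 3.4 to $\operatorname{sgn}\zeta\,[(|\zeta|+k)^{p/2}-k^{p/2}]$. Letting $k\downarrow0$ gives $\int_U|\zeta|^pr^{-2}d\nu\lesssim\int_U|h||\zeta|^{p-1}d\nu$. Two applications of Hölder's inequality now yield
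$$\int_U|\zeta|^pr^{-2}d\nu\lesssim\int_U|h|^pr^{2p-2}d\nu\le Y^p\Big(\int_Ur^{m}d\nu\Big)^{1-p/2}\lesssim Y^p,$$
because $m=((2-\tau)p-2)/(1-p/2)>\alpha$.

On $B=B(y,t/2)$ we therefore have $\langle|\zeta|\rangle_B\lesssim t^{2+\alpha/2-2\tau}Y$, and also $\langle h^2\rangle_B^{1/2}\lesssim t^{\alpha/2-\tau}Y$. On this ball $-\Delta\zeta-\nabla\log\rho\cdot\nabla\zeta=h$ with $|\nabla\log\rho|\lesssim1/t$. Rescale $B$ to $B_1$ and use the interior estimate
$$\|\zeta\|_{H^2(B_{1/2})}\lesssim\|h\|_{L^2(B_1)}+\|\zeta\|_{L^1(B_1)}$$
for the Laplacian with a bounded drift. (This is [15, Theorem 8.8], with the $L^2$ norm of $\zeta$ lowered to $L^1$ by the usual interpolation.) We obtain (6). □

### 3.3. Empirical estimates

Put $\kappa=1+\alpha/s$, so that $r^\kappa$ is the typical spacing of the points $P_i$ in $U$. Note that

$$4\kappa>\alpha\iff1/\alpha+1/s>1/4.$$

Fix $\gamma\in(0,4\kappa)$ and put $\Lambda=1+\varepsilon^{\gamma-\alpha}$. Then fix $\tau\in(0,1/4)$ so small that

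$$\kappa-2\tau>1,\qquad(4-16\tau)(\kappa-2\tau)>\gamma.\tag{7}$$

By (4),

$$\int_Ur^md\nu\lesssim\Lambda\qquad\text{for each fixed }m>\gamma.\tag{8}$$

Let $\varepsilon'\in(\varepsilon/2,\varepsilon]$ be a power of two. Divide $[-\varepsilon',\varepsilon')^s$ into cubes of side $\varepsilon'$. For $t=\varepsilon',2\varepsilon',\dots,1/2$, divide $[-2t,2t)^s\setminus[-t,t)^s$ into cubes of side $t$. We call these cubes *blocks*. They partition $U$, there are boundedly many of each size, and $r\asymp t$ on a block of side $t$.

Subdivide each block of side $t$ dyadically until the side is at most $t^\kappa$. The cubes of all generations, including the block itself, are *cells*, and the smallest ones are *leaves*. The leaf containing $y$ is $Q(y)$. A cell $Q$ of side $\ell$ has $\nu(Q)\asymp(\ell/t^\kappa)^s\gtrsim1$. A block contains $O(t^{-\alpha})$ cells in $O(t^{-\tau})$ generations. Define

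$$M=1+\mu(\mathbb R^s\setminus U)+\max_Q\ \sup_A\ t^\tau\nu(Q)^{-1/2}\Big|\int_QA\,d(\mu-\nu)\Big|,\qquad\lambda=Mr^{\kappa-2\tau}.$$

Here $Q$ runs over the cells, $t$ is the side of the block containing $Q$, and $A$ runs over the affine functions with $|A|\le1$ on $Q$.

Let $A_Q\zeta$ be the $L^2(Q,dy)$ projection of $\zeta$ onto the affine functions. It satisfies $\sup_Q|A_Q\zeta|\lesssim\langle|\zeta|\rangle_Q$. Let $\zeta^\sharp$ equal $A_Q\zeta$ on each leaf $Q$, and zero outside $U$.

**Lemma 3.6.**

1. $\sup_N\mathbb EM^k<\infty$ for every $k$, and $\mu(Q)\lesssim Mt^{-\tau}\nu(Q)$ for every cell.
2. For $\zeta\in C^1(\mathbb R^s)$,
$$\Big|\int_U\zeta\,d(\mu-\nu)\Big|\lesssim\int_U\lambda\Big(\frac{|\zeta|}r+\sup_{Q(y)}|\nabla\zeta|\Big)d\nu(y).$$
3. If $t^{-2}\langle|\zeta|\rangle_W+\langle|\nabla^2\zeta|^2\rangle_W^{1/2}\lesssim t^{\alpha/2-2\tau}Y$ on every block $W$ of side $t$, then $|\int\zeta^\sharp d(\mu-\nu)|\lesssim M\Lambda^{1/2}Y$.

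P r o o f. 1. Up to a constant, the supremum over $A$ is a maximum over $s+1$ bounded functions. Since $\nu(Q)\gtrsim1$, Bernstein's inequality bounds each moment of $\nu(Q)^{-1/2}\int_QA\,d(\mu-\nu)$ uniformly in $Q$ and $N$. The binomial variable $\mu(\mathbb R^s\setminus U)$ has bounded mean, hence bounded moments. So $\mathbb EM^k\le K_k(1+\sum_tt^{k\tau-\alpha})$, which is bounded for $k\tau>\alpha$. The bound on $\mu(Q)$ follows from the definition of $M$.

2. Let $Q^+$ denote the parent of $Q$. On a block $W$, write $\zeta$ as the sum of $\langle\zeta\rangle_W$, the terms $(\langle\zeta\rangle_Q-\langle\zeta\rangle_{Q^+})1_Q$ over cells $Q\ne W$, and the terms $(\zeta-\langle\zeta\rangle_Q)1_Q$ over leaves. Because $s\ge2$, a cell of side $\ell$ satisfies $\ell\,\nu(Q)^{-1/2}\lesssim t^\kappa$. Hence
$$|(\mu-\nu)(Q)|\lesssim Mt^{\kappa-\tau}\ell^{-1}\nu(Q).$$
This handles the first term. Since $|\langle\zeta\rangle_Q-\langle\zeta\rangle_{Q^+}|\lesssim\ell\langle|\nabla\zeta|\rangle_{Q^+}$, each generation contributes $O(Mt^{\kappa-\tau}\int_W|\nabla\zeta|\,d\nu)$. By assertion 1, each leaf term contributes $O(Mt^{\kappa-\tau}\nu(Q)\sup_Q|\nabla\zeta|)$. Summing proves the claim.

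3. On $W$ we have $\zeta^\sharp=A_W\zeta+\sum_{Q\ne W}(A_Q\zeta-A_{Q^+}\zeta)1_Q$. The second-order Poincaré inequality gives $\sup_Q|A_Q\zeta-A_{Q^+}\zeta|\lesssim\ell^2\langle|\nabla^2\zeta|^2\rangle_{Q^+}^{1/2}$. The generation of side $\ell$ has $n=(t/\ell)^s$ cells, each of mass comparable with $t^{-\alpha}/n$. By the Cauchy–Schwarz inequality its contribution is
$$\lesssim Mt^{-\tau}(t^{-\alpha}/n)^{1/2}\,n\,\ell^2\,t^{\alpha/2-2\tau}Y=Mt^{-3\tau}\ell^2(t/\ell)^{s/2}Y.$$
The term $A_W\zeta$ obeys the same bound with $\ell=t$. The bound is monotone in $\ell$, so the whole block contributes $O(Mt^{-4\tau}(t^2+t^{2\kappa-\alpha/2})Y)$. Sum over $t$, using $4\kappa-8\tau>\gamma$. □

Fix $L>\sqrt s$. Let $\mu^L$ be obtained by projecting every $P_i$ onto $B_L$, and put $C_N^L=\mathcal C(\mu^L,\nu)$. The measures $\mu^L$ and $\mu$ agree on $U$. By Brenier's theorem there is a convex $L$-Lipschitz function $\Psi$ whose gradient transports $\nu$ optimally to $\mu^L$. Take $u,v,g$ from Lemma 3.3, and add a constant to $\Psi$ so that $g$ is normalized. The displacement is

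$$D(y)=\nabla\Psi(y)-y=\nabla v(y)\qquad\text{for almost every }y.$$

We have $|g(y)|\lesssim1+|y|^2$ and $|\nabla g|\le2|D|$ almost everywhere, and $|D|\lesssim1$ on $U$.

We write $I\preceq J$ if $I\lesssim M^kJ$ for some exponent $k$ independent of $N$ and of the sample.

**Lemma 3.7.** For each fixed $b>0$,
$$\int_U\big(|D|^{2+2b}+|g|^{2+b}r^{-2}\big)d\nu\lesssim M+\int_U\big(\lambda^2|g|^b+\lambda^{2+2b}\big)d\nu.$$

P r o o f. Put $E=\int_U|D|^2(|g|+|D|^2)^bd\nu$, which is finite. By Lemma 3.4 applied to $g|g|^{b/2}$, the left side of the assertion is $O(E)$.

Let $\theta(t)=\int_0^t\min(|t'|,1)^bdt'$ and $\zeta=\theta\circ g$. Then
$$\int[\zeta(y+D(y))-\zeta(y)]\,d\nu=\int\zeta\,d(\mu^L-\nu).$$
By Lemma 3.3, the integrand on the left is at least $\theta(g+|D|^2/2)-\theta(g)\ge0$. On $U$, where $g$ and $D$ are bounded, this is $\gtrsim|D|^2(|g|+|D|^2)^b$. So the left side is $\gtrsim E$.

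On the right, the complement of $U$ contributes $O(M)$, since $\alpha>2$. On the leaf $Q(y)$ we have $|\nabla g|\lesssim|D(y)|+\lambda$ and $|g|\lesssim|g(y)|+\lambda|D(y)|+\lambda^2$. Assertion 2 of Lemma 3.6 gives
$$E\lesssim M+\int_U\Big[\lambda|g|^{1+b}r^{-1}+\lambda(|D|+\lambda)(|g|+\lambda|D|+\lambda^2)^b\Big]d\nu.$$
Let $K\ge1$. The first term in brackets is at most $K^{-1}|g|^{2+b}r^{-2}+K\lambda^2|g|^b$. Where $|D|\ge K\lambda$, the second is $\lesssim K^{-1}|D|^2(|g|+|D|^2)^b$. Elsewhere it is $\lesssim K^{1+b}(\lambda^2|g|^b+\lambda^{2+2b})$. For a large constant $K$, the terms with $K^{-1}$ are absorbed by $E$. □

**Lemma 3.8.** There is $r_0\in(0,1/4]$ with $1/r_0\preceq1$ such that:

1. $|\nabla g(z)|\le r(z)/10$ if $r(z)\le2r_0$;
2. if $x\in\partial\Psi(y)$ and $\min(r(x),r(y))\le r_0$, then $|x-y|\le\min(r(x),r(y))/8$;
3. $\operatorname{diam}Q(y)\le r(y)/8$ if $r(y)\le2r_0$.

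P r o o f. Choose $b>0$ with $m=2+2b<\alpha$. Since $\kappa-2\tau>1$, we can take $m$ so close to $\alpha$ that $(\kappa-2\tau)(2+b)+b$ and $(\kappa-2\tau)m$ both exceed $\alpha$. Young's inequality bounds $\lambda^2|g|^b$ by a small multiple of $|g|^{2+b}r^{-2}$ plus a constant multiple of $\lambda^{2+b}r^b$. Lemma 3.7 then gives $\int_U|\nabla g|^md\nu\preceq1$.

Suppose that $r(z)\le1/2$ and $|\nabla g(z)|>r(z)/10$. Then $|\nabla g|\ge r(z)/20$ on $B(z,r(z)/40)$, so $r(z)^{m-\alpha}\preceq1$. Since $m<\alpha$, assertion 1 follows. As $\kappa>1$, assertion 3 holds after decreasing $r_0$ by a constant factor.

For assertion 2, suppose that $r(y)\le r_0$ and $|x-y|>r(y)/8$. Let $z$ be the point of $[y,x]$ at distance $r(y)/16$ from $y$. Lemma 3.3 gives $|\nabla g(z)|\ge r(y)/8>r(z)/10$, which contradicts assertion 1. The same argument applies at the end $x$. □

By (4) and Lemma 3.6,

$$(\mu+\nu)\{r\ge r_0/4\}\preceq1.\tag{9}$$

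We can now prove the central estimate. Linearization bounds the potential by the square of the displacement. Lemma 3.7 bounds the displacement by a lower power of the potential. Together the two bounds control both quantities.

**Proposition 3.9.** Under A.1 and A.2,
$$\int_U(g^2+|D|^4)\,r^{-2\tau}d\nu\preceq\Lambda.$$

P r o o f. If $r_0<4\varepsilon$, then $1/\varepsilon\preceq1$ and the claim is trivial. Assume $r_0\ge4\varepsilon$. Choose the constant $\bar g$ so that $h=(g-\bar g)r^{-2\tau}$ satisfies $\int_Uh\,d\nu=0$. Put
$$Y^2=\int_U(g-\bar g)^2r^{-2\tau}d\nu=\int_Ugh\,d\nu,\qquad V=\Lambda+\int_U|D|^{4-8\tau}d\nu.$$
On at least half of $B_{s\varepsilon}$ we have $|g-\bar g|\ge|\bar g|$. Hence $\bar g^2\int_Ur^{-2\tau}d\nu\lesssim\bar g^2\varepsilon^{-\alpha-2\tau}\lesssim Y^2$. Also $|D|\le r$ on $\{r\le r_0\}$. With (7)–(9), these facts give

$$\int_Ug^2r^{-2\tau}d\nu\lesssim Y^2,\qquad\int_U(|D|^4+r^{4\kappa})r^{-8\tau}d\nu\preceq V.\tag{10}$$

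*Step 1: $Y^2\preceq V$.* Let $\zeta$ be the normalized solution of (5). Take a smooth $\chi$ equal to one on $B_{r_0/4}$, supported in $B_{r_0/2}$, and with $|\nabla^j\chi|\lesssim r_0^{-j}$ for $j\le2$. Then $\zeta_0=\chi\zeta$ satisfies (6) for every $y$.

Since $|g-v|\le3|D|^2$, relation (10) gives $\int_U|g-v||h|\,d\nu\preceq YV^{1/2}$. By (5), $\int_Uvh\,d\nu=\int_UD\cdot\nabla\zeta\,d\nu$. By (9) and the first bound of Lemma 3.5, $\int_U|D||\nabla(\zeta-\zeta_0)|\,d\nu\preceq Y$. Consequently

$$Y^2\preceq YV^{1/2}+\Big|\int D\cdot\nabla\zeta_0\,d\nu\Big|.\tag{11}$$

Write $x=y+D(y)$ and $\mathcal R(y)=\zeta_0^\sharp(x)-\zeta_0^\sharp(y)-D(y)\cdot\nabla\zeta_0(y)$. Then

$$\int D\cdot\nabla\zeta_0\,d\nu=\int\zeta_0^\sharp\,d(\mu-\nu)-\int\mathcal R\,d\nu.\tag{12}$$

The first integral on the right is $O(M\Lambda^{1/2}Y)$ by assertion 3 of Lemma 3.6.

To estimate $\mathcal R$, put
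$$H(y)=\sup_{0<t\le r(y)/2}\langle|\nabla^2\zeta_0|\rangle_{B(y,t)},\qquad\bar H(y)=\langle H\rangle_{Q(y)}.$$
The Hardy–Littlewood inequality and (6) give $\langle H^2\rangle_W\lesssim t^{\alpha-4\tau}Y^2$ on a block of side $t$. Using $\mu(Q)\lesssim Mt^{-\tau}\nu(Q)$ and summing over blocks, we get

$$\int_UH^2r^{8\tau}d\nu+\int_U\bar H^2r^{8\tau}d(\mu+\nu)\lesssim MY^2.\tag{13}$$

Let $p_y$ be the first-order Taylor polynomial of $\zeta_0$ at $y$. For $x',y$ outside a null set with $|x'-y|\le\min(r(x'),r(y))/2$, we have the pointwise inequality
$$|\zeta_0(x')-p_y(x')|\lesssim|x'-y|^2\,(H(x')+H(y)).$$
(See [7]. It follows from Taylor's formula through an intermediate point, averaged over the ball with diameter $[y,x']$.)

Now $\mathcal R(y)=0$ unless $\min(r(x),r(y))\le r_0$. In that case Lemma 3.8 shows that $x,y\in U$, that $r(x)\asymp r(y)$, and that the pointwise inequality applies to almost all $x'\in Q(x)\cup Q(y)$. The projections $A_Q$ preserve $p_y$, so
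$$\mathcal R(y)=A_{Q(x)}(\zeta_0-p_y)(x)-A_{Q(y)}(\zeta_0-p_y)(y).$$
It follows that
$$|\mathcal R(y)|\lesssim\big(|D(y)|^2+r(y)^{2\kappa}\big)\big(H(y)+\bar H(y)+\bar H(x)\big).$$
The map $y\mapsto x$ carries $\nu$ to $\mu^L$. The Cauchy–Schwarz inequality, (10) and (13) therefore give $\int|\mathcal R|\,d\nu\preceq YV^{1/2}$. By (11) and (12), $Y^2\preceq V$.

*Step 2: $V\preceq\Lambda$.* Apply Lemma 3.7 with $b=1-4\tau$. By Hölder's inequality and (10),
$$\int_U\lambda^2|g|^bd\nu\lesssim Y^b\Big(\int_U\lambda^{4/(2-b)}d\nu\Big)^{1-b/2}.$$
Both $4/(2-b)$ and $2+2b$ are at least $4-16\tau$. Hence (7), (8) and Step 1 yield
$$V\preceq\Lambda+Y^b\Lambda^{1-b/2}\preceq V^{b/2}\Lambda^{1-b/2}.$$
As $V$ is finite, $V\preceq\Lambda$. The proposition follows from Step 1 and (10). □

We next recall two inequalities. Let $J$ be a function of independent variables, and let $J^{(i)}$ be its value after the $i$-th variable is resampled. Put $V^+=\sum_i\mathbb E'(J-J^{(i)})_+^2$, where $\mathbb E'$ integrates over the new variable. The Efron–Stein inequality states that $\operatorname{Var}J\le\mathbb EV^+$. If also $J-J^{(i)}\le K$ for all $i$, then by [8, Theorems 2 and 4]

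$$\|J-\mathbb EJ\|_q\le K_q\big(\|V^+\|_{q/2}^{1/2}+K\big),\qquad q\ge2.\tag{14}$$

For $\eta\in(0,1]$, let $\mathcal G_\eta$ be the σ-field generated by the variables $P_i1\{|P_i|>\eta\}$, $i\le N$.

**Proposition 3.10.** Under A.1 and A.2:

1. $\|C_N^L-\mathbb EC_N^L\|_q\lesssim\Lambda^{1/2}$ for each $q\ge2$;
2. $\mathbb E\operatorname{Var}(C_N^L\mid\mathcal G_\eta)\lesssim(\varepsilon+\eta)^{2\tau}\Lambda$, uniformly over $\eta\le1$ with $\nu(B_\eta)\ge N/2$.

P r o o f. By Lemma 3.1, replacing $P_i$ by $P_i'$ changes $J=C_N^L$ by at most a constant $K$. Put $w=2|u|$ on $\{r\le r_0\}$ and $w=K$ elsewhere.

We have $u(x)-v(y)\le|x-y|^2/2$ everywhere, and $J=2\int u\,d\mu^L-2\int v\,d\nu$. Using the same pair $(u,v)$ in the modified problem when both points lie in $\{r\le r_0\}$, and the bound $K$ otherwise, we obtain
$$J-J^{(i)}\le w(P_i)+w(P_i').$$
We claim that

$$\int w^2(1+r^{-2\tau})\,d(\mu+\nu)\preceq\Lambda.\tag{15}$$

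The region $r>r_0$ is covered by (9). For the $\mu$-integral over $r\le r_0$, substitute $x=y+D(y)$. Then $|u(x)|\le|g(y)|+3|D(y)|^2$ and $r(x)\asymp r(y)$, so Proposition 3.9 applies.

For the $\nu$-integral, let $r(x)\le r_0$. By Lemma 3.8, the map $z\mapsto x-\nabla g(z)/2$ sends $B(x,r(x)/2)$ into itself. By Brouwer's theorem, $x=z+\nabla g(z)/2$ for some $z$ in this ball. Lemma 3.3 then gives $u(x)=g(z)+|\nabla g(z)|^2/4$. The map $z\mapsto z+\nabla g(z)/2$ is 2-Lipschitz, so its Jacobian is at most $2^s$. The area formula and (4) yield
$$\int_{r\le r_0}u^2r^{-2\tau}d\nu\lesssim\int_U(g^2+|\nabla g|^4)r^{-2\tau}d\nu\preceq\Lambda.$$
This proves (15).

Now $V^+\le2\int w^2d(\mu+\nu)\preceq\Lambda$. All moments of $M$ are bounded, so (14) gives assertion 1.

Given $\mathcal G_\eta$, the points in $B_\eta$ are independent with law $\nu|_{B_\eta}/\nu(B_\eta)\le2\nu/N$. The quantity $V^+$ for this conditional law is at most $4\int_{B_\eta}w^2d(\mu+\nu)\preceq(\varepsilon+\eta)^{2\tau}\Lambda$. The Efron–Stein inequality gives assertion 2. □

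## 4. EMPIRICAL ESTIMATES AND THEIR FLUCTUATIONS

We first remove the truncation. Put $S_N=\sum_i|P_i|^21\{|P_i|>L\}$ and $S_N'=\sum_i|P_i|1\{|P_i|>L\}$. By Lemma 3.1 and (4), there is a constant $K$ independent of $N$ and $L$ such that

$$|C_N-C_N^L-S_N|\le KLS_N',\qquad\mathbb E|C_N-C_N^L|\le KL^{2-\alpha}.\tag{16}$$

### 4.1. The case $1/\alpha+1/s>1/4$

**Theorem 4.1.** Let $s\ge2$, let A.1, A.2 and A.3 hold, and let $1/\alpha+1/s>1/4$. There is a centered random variable $Z$, whose law depends only on $f_\infty$, such that
$$N^{1-2/\alpha}\big(T_N-\mathbb ET_N\big)\xrightarrow[N\to\infty]{d}Z.$$
Moreover,

1. absolute moments of every positive order below $\alpha/2$ converge;
2. $\displaystyle\lim_{t\to\infty}t^{\alpha/2}\,\mathbb P\{Z>t\}=\int_{|z|>1}f_\infty(z)\,dz>0$.

In particular, for $\alpha>4$ we have $N^{2-4/\alpha}\operatorname{Var}T_N\to\operatorname{Var}Z\in(0,\infty)$, and $Z$ is neither normal nor stable.

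P r o o f. *Step 1: points near the origin do not matter.* Choose $\gamma\in(\alpha,4\kappa)$, so that $\Lambda\le2$. By (16) and Proposition 3.10,
$$e(\eta):=\limsup_{N\to\infty}\mathbb E\big|C_N-\mathbb E[C_N\mid\mathcal G_\eta]\big|\le2KL^{2-\alpha}+K_L\eta^\tau$$
for every $L>\sqrt s$. Hence $e(\eta)\to0$ as $\eta\downarrow0$.

*Step 2: the effect of the other points has a limit.* Let $\nu_\infty$ be the measure with density $f_\infty$, and let $\Pi$ be a Poisson process with intensity $\nu_\infty$. By dominated convergence, $\nu\to\nu_\infty$ in total variation outside every ball $B_\sigma$. Hence the law of the restriction of $\mu$ to such a set converges in total variation to that of $\Pi$.

Fix $\eta$ and a configuration $\omega=\sum_{j=1}^k\delta_{a_j}$ outside $B_\eta$. Let $\mu'$ be the sum of unit masses at $N-k$ independent points with law $\nu|_{B_\eta}/\nu(B_\eta)$. Put
$$G_N(\omega)=\mathbb E\,\mathcal C(\mu'+\omega,\nu),\qquad\Delta_N(\omega)=G_N(\omega)-G_N(0),$$
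where $0$ is the empty configuration. If $\omega_N$ is the part of $\mu$ outside $B_\eta$, then

$$\mathbb E[C_N\mid\mathcal G_\eta]-\mathbb EC_N=\Delta_N(\omega_N)-\mathbb E\Delta_N(\omega_N).\tag{17}$$

Lemma 3.1 gives $|\Delta_N(\omega)|\lesssim\sum_j(1+|a_j|^2)$. A point of $\mu'$ has expected norm $O(\varepsilon)$, so the same lemma gives

$$\Delta_N(\omega)=\mathbb E\big[\mathcal C(\mu'+\omega,\nu)-\mathcal C(\mu'+k\delta_0,\nu)\big]+o(1).\tag{18}$$

Take $R\ge\max(1,|a_1|,\dots,|a_k|)$ and $\sigma<\eta$. First move to the origin the mass of $\nu$ outside $B_R$. Since $||x-y|^2-|x|^2|\le3|y|^2$ for $|x|\le R<|y|$, each cost in (18) changes by $O(R^{2-\alpha})$.

Next move to the origin all mass of both measures in $B_\sigma$. The mass condition of Lemma 3.2 holds with probability tending to one. On that event, $k$ applications of the lemma show that the difference in (18) changes by at most $32kR\sigma$. The exceptional event is negligible, because by Lemma 3.1 all these differences are bounded uniformly in $N$.

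For finite measures $\mu_1,\nu_1$ on $B_R\setminus\{0\}$, define $\mathcal C_0(\mu_1,\nu_1)$ as follows. Complete both measures by atoms at the origin to a common mass $n$, at least the sum of their masses, and take the transport cost. The result does not depend on $n$, since any excess must be coupled at $(0,0)$. It is Lipschitz in $\nu_1$ for the total variation norm. With probability tending to one, the modified costs are of this form. Their expected difference therefore converges to

$$\mathbb E\big[\mathcal C_0(\Pi_{\sigma,\eta}+\omega,\nu_{\sigma,R})-\mathcal C_0(\Pi_{\sigma,\eta},\nu_{\sigma,R})\big],\tag{19}$$

where $\Pi_{\sigma,\eta}=\Pi|_{B_\eta\setminus B_\sigma}$ and $\nu_{\sigma,R}=\nu_\infty|_{B_R\setminus B_\sigma}$.

All limit points of $\Delta_N(\omega)$ thus lie within $O(R^{2-\alpha}+kR\sigma)$ of (19). Letting $R\to\infty$ and $R\sigma\to0$, we see that $\Delta_N(\omega)$ has a limit $\Delta^\eta(\omega)$. This is also the limit of (19), so it depends on $F$ only through $f_\infty$.

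*Step 3: convergence.* For $1<q<\alpha/2$, Rosenthal's inequality shows that $\int(1+|a|^2)\,d\omega_N(a)$ is bounded in $L^q$. Together with the total variation convergence of $\omega_N$, this shows that (17) converges in law, and with first absolute moments, to
$$Z_\eta=\Delta^\eta(\Pi|_{\mathbb R^s\setminus B_\eta})-\mathbb E\Delta^\eta(\Pi|_{\mathbb R^s\setminus B_\eta}).$$

Let $W_1$ denote the Wasserstein distance of order one between laws on the line. We have shown that
$$\limsup_{N\to\infty}W_1(C_N-\mathbb EC_N,\,Z_\eta)\le e(\eta).$$
Hence the laws of $C_N-\mathbb EC_N$ form a Cauchy sequence in this complete metric. Their limit, the law of $Z$, is centered. It is also the limit of the laws of $Z_\eta$ as $\eta\downarrow0$, so it depends only on $f_\infty$.

*Step 4: moments and tail.* Fix $L$. By Rosenthal's inequality, $S_N$ is bounded in $L^q$ for $q<\alpha/2$, and $S_N'$ is bounded in $L^q$ for $q<\alpha$. By (16) and Proposition 3.10, $C_N-\mathbb EC_N-S_N$ is bounded in $L^q$ for every $q<\alpha$. This proves assertion 1.

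Along a subsequence, $(C_N-\mathbb EC_N,S_N)$ converges in law to a pair $(Z,S)$ with $Z-S\in L^q$ for all $q<\alpha$. Here $S$ has the law of $\int_{|y|>L}|y|^2d\Pi$, a compound Poisson sum. Its jumps have a Pareto law, because $f_\infty$ is homogeneous of degree $-\alpha-s$. Therefore
$$\mathbb P\{S>t\}\sim\nu_\infty\{|y|^2>t\}=t^{-\alpha/2}\nu_\infty\{|y|>1\}.$$
Since $\mathbb P\{|Z-S|>\delta t\}=o(t^{-\alpha/2})$ for each $\delta>0$, assertion 2 follows. □

The following consequence for problems (1) and (2) is immediate.

**Corollary 4.2.** Under the assumptions of Theorem 4.1, let $t$ be a continuity point of the distribution function of $Z$, and put $\varrho_N=(\mathbb ET_N+tN^{2/\alpha-1})_+^{1/2}$. Then
$$\mathbb P\{W_2(F^N,F)\le\varrho_N\}\xrightarrow[N\to\infty]{}\mathbb P\{Z\le t\}.$$
On this event, the errors of the empirical optimal values in (1) and (2) are at most $L_0\varrho_N$ and $(1+c)L_0\varrho_N$. This holds simultaneously for all decision sets and all $L_0$-Lipschitz integrands with finite optimal values.

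### 4.2. The case $1/\alpha+1/s\le1/4$

**Theorem 4.3.** Let A.1 and A.2 hold, and let $1/\alpha+1/s\le1/4$. Then

1. $N^\beta\,\mathbb E|T_N-\mathbb ET_N|\to0$ for every $\beta<1/2+2/s$;
2. there is $c_1>0$ such that, for every real sequence $m_N$,
$$\liminf_{N\to\infty}\mathbb P\big\{|T_N-m_N|>c_1N^{-1/2-2/s}\big\}\ge3/8.$$

Consequently, if $1/\alpha+1/s<1/4$, no sequence $N^{1-2/\alpha}(T_N-m_N)$ is tight.

P r o o f. Here $\gamma<4\kappa\le\alpha$, so $\Lambda\le2N^{1-\gamma/\alpha}$. By (16) and Proposition 3.10,
$$\mathbb E|T_N-\mathbb ET_N|\lesssim N^{2/\alpha-1}\Lambda^{1/2}\lesssim N^{-1/2+(4-\gamma)/(2\alpha)}.$$
As $\gamma\uparrow4\kappa$, the exponent tends to $-1/2-2/s$. This proves assertion 1.

For assertion 2 we use a dilation, following [10]. The hypothesis forces $s\ge5$ and $\alpha>4$. Since $f$ is bounded, any $N$ balls whose radius is a small multiple of $N^{-1/s}$ carry at most half of the mass of $F$. Thus $T_N\ge c_2N^{-2/s}$ always, with $c_2>0$.

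Let $\theta=1+\delta N^{-1/2}$, and let $T_N^\theta$ be the squared distance from $F$ to the empirical law of $\theta\xi^1,\dots,\theta\xi^N$. Expanding the squares in the definition of $\mathcal C$ gives the identity
$$T_N^\theta-T_N=(\theta-1)\Big(T_N+\frac\theta N\sum_{i=1}^N|\xi^i|^2-\mathbb E|\xi|^2\Big).$$
The last two terms together are $O_{\mathbb P}(N^{-1/2})=o_{\mathbb P}(N^{-2/s})$. So, with probability tending to one,

$$T_N^\theta-T_N>\tfrac12c_2\delta N^{-1/2-2/s}.\tag{20}$$

By A.1, $\theta^{-s}f(z/\theta)/f(z)=1+O(\delta N^{-1/2})$ uniformly in $z$. The chi-square divergence between the laws of the two samples is therefore at most $e^{K\delta^2}-1$. Fix $\delta>0$ so small that their total variation distance is at most $1/4$.

Put $c_1=c_2\delta/4$, and let $I$ be the closed interval with center $m_N$ and radius $c_1N^{-1/2-2/s}$. By (20),
$$2\,\mathbb P\{T_N\in I\}-\tfrac14\le\mathbb P\{T_N\in I\}+\mathbb P\{T_N^\theta\in I\}\le1+o(1).$$
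This proves assertion 2. The last statement follows because $N^{1-2/\alpha}N^{-1/2-2/s}\to\infty$ when $1/\alpha+1/s<1/4$. □

## 5. AN EXAMPLE

The multivariate Student distribution with $\alpha>2$ degrees of freedom, any location and any nonsingular scatter matrix satisfies A.1 and A.3. Theorem 4.1 applies when $\alpha<\alpha_s$, where $\alpha_s=\infty$ for $s\le4$ and $\alpha_s=4s/(s-4)$ otherwise.

| $s$ | 2, 3, 4 | 5 | 6 | 8 | 12 | 20 |
|---|---|---|---|---|---|---|
| $\alpha_s$ | $\infty$ | 20 | 12 | 8 | 6 | 5 |

Take $s=5$ and $\alpha=6$. The variable $T_N$ is at least of order $N^{-2/5}$. Fourth moments are finite, and Theorem 2.2 says only that the fluctuations are $o_{\mathbb P}(N^{-1/2})$. On the five-dimensional torus they are asymptotically normal and of order $N^{-9/10}$ [12].

By Theorem 4.1, their order for the Student law is $N^{-2/3}$, and the right tail of the limit decays like $t^{-3}$. Changing the density on a bounded set, subject to A.1, leaves this limit unchanged.

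## 6. CONCLUSION – DISCUSSION

For the quadratic Wasserstein distance and regular power-law densities, whether a tail acts as thin or heavy is decided by the tail index and the dimension together. In dimensions two to four, the extreme observations govern the limit law however large the tail index is. In higher dimensions they govern it for $\alpha<4s/(s-4)$, and this bound cannot be increased.

Several questions are not settled here. For $1/\alpha+1/s\le1/4$ we have found the order of the fluctuations up to a factor $N^{o(1)}$, but no limit law. The proof of Proposition 3.9 uses the fact that the displacement is a gradient, so it does not cover the metric of order one used in [17]. Assumption A.1 excludes tails concentrated near lower-dimensional sets, such as those of independent Pareto components. Finally, the radius in Corollary 4.2 depends on $F$, and its calibration from data is left open.

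## REFERENCES

[1] L. Ambrosio, F. Stra, and D. Trevisan: A PDE approach to a 2-dimensional matching problem. Probab. Theory Related Fields *173* (2019), 433–477.

[2] E. del Barrio, E. Giné, and C. Matrán: Central limit theorems for the Wasserstein distance between the empirical and the true distributions. Ann. Probab. *27* (1999), 1009–1071.

[3] E. del Barrio, E. Giné, and F. Utzet: Asymptotics for $L_2$ functionals of the empirical quantile process, with applications to tests of fit based on weighted Wasserstein distances. Bernoulli *11* (2005), 131–189.

[4] E. del Barrio, A. González-Sanz, and J.-M. Loubes: Central limit theorems for general transportation costs. arXiv:2102.06379.

[5] E. del Barrio, A. González-Sanz, J.-M. Loubes, and D. Rodríguez-Vítores: Distributional limit theory for optimal transport. arXiv:2505.19104.

[6] E. del Barrio and J.-M. Loubes: Central limit theorems for empirical transportation cost in general dimension. Ann. Probab. *47* (2019), 926–951.

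[7] B. Bojarski and P. Hajłasz: Pointwise inequalities for Sobolev functions and some applications. Studia Math. *106* (1993), 77–92.

[8] S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart: Moment inequalities for functions of independent random variables. Ann. Probab. *33* (2005), 514–560.

[9] S. Caracciolo, C. Lucibello, G. Parisi, and G. Sicuro: Scaling hypothesis for the Euclidean bipartite matching problem. Phys. Rev. E *90* (2014), 012118.

[10] S. Chatterjee: A general method for lower bounds on fluctuations of random variables. Ann. Probab. *47* (2019), 2140–2171.

[11] J. Dedecker and F. Merlevède: Behavior of the empirical Wasserstein distance in $\mathbb R^d$ under moment conditions. arXiv:1807.09031.

[12] S. Feng: Fluctuations of the quadratic matching cost on the flat torus: dimensions five and higher. arXiv:2610.14304.

[13] S. Feng and G. Mordant: Fluctuations of the quadratic matching cost on the flat torus: dimensions two, three and four. arXiv:2609.26597.

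[14] N. Fournier and A. Guillin: On the rate of convergence in Wasserstein distance of the empirical measure. Probab. Theory Related Fields *162* (2015), 707–738.

[15] D. Gilbarg and N. S. Trudinger: Elliptic Partial Differential Equations of Second Order. Springer, Berlin 2001.

[16] M. Goldman, M. Huesmann, and F. Otto: Quantitative linearization results for the Monge–Ampère equation. Comm. Pure Appl. Math. *74* (2021), 2483–2560.

[17] V. Kaňková and M. Houda: Thin and heavy tails in stochastic programming. Kybernetika *51* (2015), 3, 433–456.

[18] G. J. Minty: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. *29* (1962), 341–346.

[19] A. Reber, A. Sabourin, J. Segers, and C. de Valk: Zero-couplings of infinite measures with cyclically monotone support and multivariate regular variation. arXiv:2605.10491.

[20] L. S. Shapley and M. Shubik: The assignment game I: the core. Internat. J. Game Theory *1* (1971), 111–130.

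[21] C. Villani: Topics in Optimal Transportation. American Mathematical Society, Providence 2003.
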